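# The Price of Overlapping Cells in Coarse-to-fine Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control of the familywise error rate (FWER) when the active hypotheses form $J$ clusters, each inside one of $m$ possibly overlapping cells of size at most $\nu$. We ask what effect size is needed to miss fewer than $L$ hypotheses per cluster. For Gaussian scores, clusters of bounded size and $1\ll J\ll m$, the answer for the least favorable cells is $\sqrt{2\log N}+O(1)$. Here $N=\nu\max(J,m^{1/L})$ for partitions, and $N=\nu m^{1/L}J^{1-1/L}$ for overlapping cells and independent scores. If the FWER must be controlled with a bound on the number of active scores but no assumption on their behavior, the value for partitions is unchanged. The value for overlapping cells becomes $N=\nu m^{1/L}J^{(L-1)/2}$, provided $m\ge J^{L(L-1)/2}$. Larger clusters do not remove this loss. When $m$ is polynomial and $\nu$ subpolynomial in $J$, the value of $\log N$ needed to find most of each large cluster lies, to first order, between $\sqrt{\log m\log J}$ and $\sqrt{2\log m\log J}$. In the same assumption-free setting, we also characterize the threshold of each individual family of polynomial size whose effective number of tests is much larger than $J\log J$.

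## 1. Introduction

Let $(H_0(v),v\in V)$ be a large family of null hypotheses, and let $A\subset V$ be the "active set" on which they are false. We want an estimate $\hat A$ that contains as much of $A$ as possible, subject to
$$\mathrm{FWER}(\hat A)=\mathbb P(\hat A\not\subset A)\le\alpha .$$
The Bonferroni method tests every hypothesis at level $\alpha/|V|$. With Gaussian scores it needs an effect size close to $\sqrt{2\log|V|}$.

Lahouel, Geman and Younes [15] do better when $V$ is partitioned into cells of size at most $\nu$, at most $J$ of which meet $A$. After screening the cells, they test individual hypotheses at a level of order $\alpha/(\nu J)$. Their argument is a union bound over inactive hypotheses, so it needs no assumption on the active scores. They leave overlapping cells as a challenge, and expect their bounds to be too conservative there. Indeed, a single active index may then belong to most of the cells.

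**Overlapping Cells:** We ask how much of this conservativeness is unavoidable. Suppose there are $m$ cells, and that $A$ is a union of $J$ clusters, each made of at most $k$ indices from one cell. We look for the effective number of tests $N$ such that $\sqrt{2\log N}$ is, up to a bounded term, the Gaussian effect size needed to miss fewer than $L$ indices per cluster.

The answer depends on the guarantee required. One may ask for FWER control when all scores are independent. One may instead ask for *robust* control, in which only the joint law of the inactive scores is specified. For fixed $L\le k$ and $1\ll J\ll m$, the least favorable cells give the following values (Theorems 3.2 and 4.2).

| Cells | Guarantee | Effective number of tests |
|---|---|---|
| partition | either | $\nu\max(J,m^{1/L})$ |
| arbitrary | independent scores | $\nu m^{1/L}J^{1-1/L}$ |
| arbitrary | robust | $\nu m^{1/L}J^{(L-1)/2}$, if $m\ge J^{L(L-1)/2}$ |

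Each value is attained by an explicit procedure with finite-sample FWER control. For $m=J^6$ and $L=4$, the values of $N/\nu$ are $J^{3/2}$, $J^{9/4}$ and $J^3$, while the Bonferroni method may pay $J^6$.

Thus robustness is free for partitions and costly under overlap. An unconstrained active score may stay small, and become large only when some inactive score happens to be large. In a partition, $J$ such scores can lend support to at most $\nu J$ inactive indices. In overlapping cells they can be recombined to support many more.

This effect persists for large clusters (Theorem 4.3). Suppose that $m=J^\gamma$ with $\gamma>1$, that $k\to\infty$, and that $\nu=J^{o(1)}$. In the first two rows, $J^{1+o(1)}$ tests then suffice to find almost all of each cluster. In the third row, the exponent is between $\sqrt\gamma$ and $\sqrt{2\gamma}$. We do not determine it exactly.

Finally, we show that for robust control a union bound is the right tool for each family of cells, not only for the worst one. Theorem 5.1 identifies the threshold of any family of polynomial size whose effective number of tests is much larger than $J\log J$.

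**Applications and Related Work:** Genes belong to several pathways, and the edges of a network belong to many cliques. FWER procedures for nested or overlapping sets are given in [19, 9, 18]. They need no sparsity bound, and their aim is to gain power for sets of hypotheses. Gains for individual hypotheses come from data-driven weights or masking [13, 4, 22], which rely on independence properties of the null p-values.

Optimal thresholds are known for unstructured signals [8, 1], and recovery conditions are known for disjoint groups [3, 17]. Arbitrary families of sets are treated in [2], for testing a global null hypothesis. We know of no earlier matching bounds for individual discoveries under FWER control with overlapping cells.

Several of our tools are borrowed.

- The weights of Section 3 adapt the Erdős–Selfridge potential [5] and Littlestone's Winnow algorithm [16], with unequal costs for the two kinds of error as in [10].
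- Lemma 3.1 is a standard truncated second moment computation, related to [20].
- The cores of Section 4 are a variant of the kernels of the delta-system method [7].
- Corollary 4.1 uses the restriction argument of Nisan and Wigderson [21]. The complete-graph layout in Theorem 4.2 also appears in storage codes [23].
- The duality between covers and spread measures in Section 5 comes from work on expectation thresholds [14, 24, 6].

**Organization of the Paper:** Section 2 gives a Bonferroni-type inequality for overlapping cells. Section 3 treats independent scores, and Section 4 treats robust control. Section 5 shows that the inequality of Section 2 is optimal family by family. Limitations are collected in the Discussion.

## 2. Coarse-to-fine framework

Let $G$ be a family of at most $m$ subsets of $V$, called cells. The cells have size at most $\nu$ and their union is $V$. Fix an integer $L\ge1$. A *face* is an $L$-element subset of a cell. We write $\mathcal F$ for the set of faces, so that
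$$M:=|\mathcal F|\le m\nu^L/L! .$$

For each nonempty subset $S$ of a face, we are given a statistic $T_S$. We write $T_v$ for $T_{\{v\}}$. The only assumption in this section is the following.

**(N)** If $S\cap A=\emptyset$, then $\mathbb P(T_S\le t)\le t$ for all $t\ge0$.

Given $\theta\in(0,1]$, call a face $f$ *significant* if $T_S\le\theta^{|S|}$ for every nonempty $S\subset f$. Before seeing the data, choose a *head* $h(f)\in f$ for each face, and let
$$\hat A_h=\{h(f): f\text{ is significant}\}.$$
Every significant face therefore contains a discovery.

For $B\subset V$, a *$B$-cover* is a collection $\mathcal C$ of nonempty subsets of faces, all disjoint from $B$, such that every face with $h(f)\notin B$ contains a member of $\mathcal C$. Put
$$\Phi_h(\theta,B)=\min_{B\text{-covers }\mathcal C}\ \sum_{S\in\mathcal C}\theta^{|S|}.$$

**Proposition 2.1.** *Under (N), $\mathrm{FWER}(\hat A_h)\le\Phi_h(\theta,A)$.*

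*Proof.* Let $\mathcal C$ be an $A$-cover. A false discovery is the head of a significant face $f$ with $h(f)\notin A$. This face contains some $S\in\mathcal C$, and so $T_S\le\theta^{|S|}$. Since $S\cap A=\emptyset$, this event has probability at most $\theta^{|S|}$. Sum over $\mathcal C$. ∎

For an integer $s\ge1$, define
$$\Phi(\theta,s)=\min_h\max_{|B|\le s}\Phi_h(\theta,B),\qquad \frac1{N_L(G,s)}=\max\{\theta\le1:\Phi(\theta,s)\le1\}.$$
The members of a cover are nonempty, so
$$\Phi(c\theta,s)\le c\,\Phi(\theta,s)\quad\text{for }0<c\le1. \tag{1}$$
This gives the following corollary.

**Corollary 2.1.** *If $\theta\le\alpha/N_L(G,s)$, there is a choice of heads such that $\mathrm{FWER}(\hat A_h)\le\alpha$ whenever (N) holds and $|A|\le s$.*

When $G$ is a partition, the decomposition of [15, Proposition 2.1] provides a $B$-cover. Take the singletons outside $B$ in the cells that meet $B$, and the whole faces in the other cells. Then $\Phi(\theta,s)\le\nu s\theta+M\theta^L$, and hence
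$$N_L(G,s)\le2\nu\max(s,m^{1/L})\quad\text{for a partition}. \tag{2}$$

## 3. Model-based derivation

### 3.1. Regression model

Order $V$ arbitrarily. The procedure of this section uses only individual p-values, under the following assumption.

**(C)** If $v\notin A$, then $\mathbb P(T_v\le t\mid T_u,\ u<v)\le t$ for all $t\ge0$.

This holds in the linear model of [15], in which the covariates are independent and Gaussian. Take for $T_v$ the p-value of the F-test in the simple regression of $\mathbf Y$ on $\mathbf X_v$. If $v\notin A$, then $\mathbf X_v$ is spherical and independent of $\mathbf Y$ and of the other covariates. So $T_v$ is uniform given all of them.

We measure power in the Gaussian sequence model. Under $\mathbb P_A$, the scores $Z_v$ are independent with laws $\mathcal N(\mu\mathbf 1_{v\in A},1)$, where $\mu>0$. Call $A$ *clustered* if it is a union of at most $J$ sets, each of size at most $k$ and contained in a cell.

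A procedure is a possibly randomized function of $Z$, and it may use $G,J,k$ and $\mu$. We call it:

- *valid under independence* if $\mathbb P_A(\hat A\not\subset A)\le\alpha$ for every clustered $A$;
- *robustly valid* if $\mathbb Q(\hat A\not\subset A)\le\alpha$ for every clustered $A$ and every law $\mathbb Q$ of $Z$ under which $(Z_v)_{v\notin A}$ are i.i.d. $\mathcal N(0,1)$.

Let $R_{\rm ind}(G)\le R_{\rm rob}(G)$ be the values of
$$\inf_{\hat A}\ \max_{A\text{ clustered}}\ \frac1J\,\mathbb E_A|A\setminus\hat A|$$
over these two classes of procedures. Both count misses per cluster under the same independent alternatives. Below, $\sup_G$ runs over all index sets and all families of at most $m$ cells of size at most $\nu$.

Fix $\alpha\in(0,1)$ and $L\le k$, and let $J\to\infty$. We call a sequence $N$ *critical* for a risk $R$ if
$$\mu-\sqrt{2\log N}\to+\infty\ \Longrightarrow\ \limsup R\le L-1,$$
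$$\mu-\sqrt{2\log N}\to-\infty\ \Longrightarrow\ \liminf R\ge(1-\alpha)L .$$
The two conclusions are incompatible when $\alpha<1/L$. The factor $1-\alpha$ appears because a procedure may reject everything with probability $\alpha$. Multiplying $N$ by a constant does not affect the definition.

In this model we take $T_v=\bar F(Z_v)$, where $\bar F$ is the standard normal tail, and $T_S=(\max_{v\in S}T_v)^{|S|}$. Then (N) holds under every law $\mathbb Q$ as above. Call $v$ a *hit* if $T_v\le\theta$. A face is significant exactly when it consists of hits, so $\hat A_h$ never leaves $L$ undiscovered hits in a cell.

Suppose that a procedure has this last property with probability at least $1-\beta$. Since $\bar F(\sqrt{2\log(1/\theta)})\le\theta$, every clustered $A$ satisfies
$$\frac1J\,\mathbb E_A|A\setminus\hat A|\le L-1+k\beta+k\bar F\big(\mu-\sqrt{2\log(1/\theta)}\big). \tag{3}$$

### 3.2. Scores

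Fix $\Delta\ge1$ and $\theta\le1/\Delta$. We visit the indices in order, and decide whether to *select* each one before looking at its p-value.

A visited index is *lost* if it is a hit and was not selected. A face is *open* if all its visited members are lost. An open face with $u$ unvisited members has weight $\Delta^{-u}$.

Let $W_v$ be the total weight of the open faces containing $v$, just before $v$ is visited. We select $v$ if $W_v\ge1/\Delta$. The estimate $\hat A$ consists of the hits among the first $\lfloor\alpha/\theta\rfloor$ selected indices.

**Theorem 3.1.** *Assume (C). For every family $G$ and every active set $A$, $\mathrm{FWER}(\hat A)\le\alpha$. Moreover, the probability that some cell contains $L$ undiscovered hits is at most*
$$\theta\Delta\,\big(M\Delta^{-L}+|A|\big)/\alpha .$$

*Proof.* Whether $v$ is among the first $\lfloor\alpha/\theta\rfloor$ selected indices is determined by $(T_u,u<v)$. By (C), the expected number of false discoveries is at most $\theta\lfloor\alpha/\theta\rfloor\le\alpha$.

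No face consists entirely of lost indices. Such a face would be open, with weight $1/\Delta$, when its last member is reached, and that member would be selected. It therefore suffices to bound the probability that the number $n$ of selected indices exceeds $\alpha/\theta$.

Let $\Psi\ge0$ be the total weight of the open faces. Initially $\Psi=M\Delta^{-L}$. If $v$ is selected, all open faces through $v$ are closed, and $\Psi$ decreases by $W_v\ge1/\Delta$. Otherwise $\Psi$ changes by
$$(\Delta\mathbf 1_{T_v\le\theta}-1)W_v .$$
For inactive $v$, this has nonpositive conditional expectation, because $\Delta\theta\le1$. For active $v$, it is at most $\Delta W_v<1$. Summing over $v$ gives
$$0\le M\Delta^{-L}+|A|-\mathbb E(n)/\Delta ,$$
and Markov's inequality completes the proof. ∎

**Remark 3.1.** The proof, and the bound on $M$, are unchanged if each face is counted once for every cell containing it. A cell $g\ni v$ with $a$ lost members, and $u$ unvisited members besides $v$, then contributes
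$$\sum_{t=0}^{L-1}\binom at\binom u{L-1-t}\Delta^{t-L}$$
to $W_v$. The procedure thus needs one pass through $V$ and two counters per cell.

### 3.3. Optimal thresholds

All our lower bounds use the following lemma.

**Lemma 3.1.** *Let $S$ be a random subset of a finite set, with $|S|\le L$ and $\mathbb P(S'\subset S)\le\theta^{|S'|}$ for every $S'$. Let $\zeta$ be an independent standard Gaussian vector. The total variation distance between the laws of $\mu\mathbf 1_S+\zeta$ and $\zeta$ is at most*
$$\delta(\theta)=2\sqrt L\,\exp\Big(-\tfrac14\big(\sqrt{2\log(1/\theta)}-\mu\big)_+^2\Big).$$

*Proof.* Put $\tau=\sqrt{2\log(1/\theta)}$ and $y=e^{-(\tau-\mu)^2/2}$. We may assume that $\mu\le\tau$ and $Ly\le1$, since otherwise $\delta(\theta)\ge1$.

Let $\ell_v=e^{\mu\zeta_v-\mu^2/2}$ and $\ell'_v=\ell_v\mathbf 1_{\zeta_v\le\tau}$. The likelihood ratio is $\Lambda=\mathbb E_S\prod_{v\in S}\ell_v$. Define $\Lambda'\le\Lambda$ in the same way from $\ell'$. Then
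$$\mathbb E(\Lambda-\Lambda')\le L\bar F(\tau-\mu)\le Ly/2 .$$

We have $\mathbb E\ell'_v\le1$ and $\ell'_v\le y/\theta$. The products of the $\ell'_v$ over two sets $S_1,S_2$ are independent if the sets are disjoint. Otherwise their covariance is at most $(y/\theta)^{|S_1\cap S_2|}$. Taking for $S_1,S_2$ independent copies of $S$, we get
$$\mathrm{Var}\,\Lambda'\le\mathbb E_{S_1}\sum_{\emptyset\ne S'\subset S_1}(y/\theta)^{|S'|}\,\mathbb P(S'\subset S_2)\le(1+y)^L-1\le2Ly .$$
Hence $\frac12\mathbb E|\Lambda-1|\le\frac12\big(Ly+\sqrt{2Ly}\big)\le2\sqrt{Ly}$. ∎

**Theorem 3.2.** *Fix $\alpha$ and $L\le k$. Let $J\to\infty$, $m/J\to\infty$ and $\nu\ge L$.*

*(a) $N=\nu m^{1/L}J^{1-1/L}$ is critical for $\sup_GR_{\rm ind}(G)$.*

*(b) If the supremum is restricted to partitions, $N=\nu\max(J,m^{1/L})$ is critical for both $\sup_GR_{\rm ind}(G)$ and $\sup_GR_{\rm rob}(G)$.*

*Proof.* (a) For the upper bound, take $\Delta=\nu(m/J)^{1/L}$, so that $N=J\Delta$ and $M\Delta^{-L}\le J$. For $\beta\in(0,1)$, take $\theta=\alpha\beta/((k+1)N)$. Theorem 3.1 shows that (3) holds. Let $J\to\infty$ and then $\beta\to0$.

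For the lower bound, put $b=\lfloor\nu/L\rfloor$ and $p=\lfloor(m/J)^{1/L}\rfloor$. Let $V$ consist of disjoint blocks $V_{j,i}$, for $j\le J$ and $i\le L$, each made of $p$ pieces of size $b$. A cell is obtained by choosing $j$ and one piece from each of $V_{j,1},\dots,V_{j,L}$. There are $Jp^L\le m$ cells. Any set with at most one index per block is clustered.

Fix $\varepsilon\in(0,1)$. Draw $JL-\lceil\varepsilon J\rceil$ blocks without replacement, and let $A$ contain one uniform index from each. Condition on all the draws but one. Call the remaining index $v$, and let $A'=A\setminus\{v\}$. Then $v$ is uniform on at least $\varepsilon Jpb\ge\varepsilon N/(4L)$ indices outside $A'$.

By Lemma 3.1, the conditional law of $Z$ is within $o(1)$ of $\mathbb P_{A'}$ in total variation. Since $v\in\hat A$ implies $\hat A\not\subset A'$, we obtain $\mathbb P(v\in\hat A)\le\alpha+o(1)$. Summing over the draws gives $\liminf R_{\rm ind}\ge(L-\varepsilon)(1-\alpha)$. Now let $\varepsilon\to0$.

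(b) The upper bound for $R_{\rm rob}$ follows from Corollary 2.1 with $s=kJ$, together with (2) and (3). It remains to bound $R_{\rm ind}$ from below.

If $J\ge m^{1/L}$, use the construction of (a) with $p=1$, which is a partition.

Otherwise take $m$ disjoint cells, each made of $L$ pieces of size $b$. Draw $J$ cells without replacement, and one uniform index from each of their pieces. Given the other clusters, whose union we call $A'$, any one cluster satisfies the hypothesis of Lemma 3.1 with $1/\theta=b(m-J+1)^{1/L}$. This is of order $N$. Comparing with $\mathbb P_{A'}$ as before, the cluster meets $\hat A$ with probability at most $\alpha+o(1)$. ∎

## 4. Non-parametric coarse-to-fine testing

### 4.1. Resampling scores and choice of heads

We return to assumption (N). Suppose that the observations are i.i.d., and that $Y$ is independent of $(X_v)_{v\in S}$ whenever $S\cap A=\emptyset$. Then (N) holds for the permutation p-value of any score computed from these variables. It also holds with finitely many random permutations, provided the identity is counted among them [11]. So it remains to choose the heads.

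**Theorem 4.1.** *For every family $G$ and all $L,s\ge1$,*
$$N_L(G,s)\le11\,\nu\,m^{1/L}s^{(L-1)/2}.$$

*Proof.* We may assume that $M\ge1$. Put
$$N_0=M^{1/L}s^{(L-1)/2},\qquad D_t=M\,s^{t(t-1)/2}N_0^{-t}\quad(0\le t\le L).$$
Thus $D_0=M$ and $D_L=1$. For $u\ge1$ we also have $D_t/D_{t+u}\le N_0^us^{-t}$.

Let $d(S)$ be the number of faces containing $S$. Call a nonempty subset $S$ of a face *heavy* if $d(S)\ge D_{|S|}$. Call a heavy set a *core* if it is minimal for inclusion. Every face is heavy, so it contains a core. We choose $h(f)$ in such a core.

Let $|B|\le s$. The sets $K\setminus B$, where $K$ runs over the cores not contained in $B$, form a $B$-cover. We count these cores according to $S=K\cap B$, $t=|S|$ and $u=|K\setminus B|\ge1$.

The set $S$ is a proper subset of a core, so it is either empty or not heavy. In both cases $d(S)\le D_t$. Each face through $S$ contains at most $\binom Lu$ supersets of $S$ of size $t+u$. Each core of that size lies in at least $D_{t+u}$ faces. The number of cores with given $S$ and $u$ is therefore at most
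$$\binom Lu\frac{D_t}{D_{t+u}}\le\binom LuN_0^us^{-t}.$$
There are at most $s^t/t!$ choices of $S$. Consequently
$$\Phi_h(\theta,B)\le\sum_{t\ge0}\frac1{t!}\sum_{u\ge1}\binom Lu(N_0\theta)^u\le e\,\big(e^{LN_0\theta}-1\big).$$
This is less than 1 for $\theta=1/(4LN_0)$. Finally, $L!\ge(L/e)^L$ gives $4LM^{1/L}\le4e\nu m^{1/L}$, and $4e<11$. ∎

### 4.2. Decoys

List the members of each face in increasing order, as $f_1,\dots,f_L$. Fix $\theta\in(0,1]$ and an integer $q\ge1$. A probability $\kappa$ on $\mathcal F$ is an *$i$-decoy* if there is a set $B$ with $|B|\le q$ such that
$$\kappa(f_i\in B)=0,\qquad\kappa(S\subset f)\le\theta^{|S|}\quad\text{for all }S\subset V\setminus B .$$
A face drawn from $\kappa$ can be imitated by noise outside $B$, assisted by active scores in $B$. Its $i$th member is always supplied by the noise.

A probability $\pi$ on $\mathcal F$ is *$\varepsilon$-deceptive* if, for every $i\le L$, there is a mixture $\bar\kappa_i$ of $i$-decoys with $\pi\ge(1-\varepsilon)\bar\kappa_i$.

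**Proposition 4.1.** *If $L\le k$, $q<J$, and an $\varepsilon$-deceptive probability exists, then*
$$R_{\rm rob}(G)\ge L\,(1-q/J)\,\big(1-\alpha-\varepsilon-\delta(\theta)-LJ\theta\big).$$

*Proof.* Draw faces $f^1,\dots,f^{J-q}$ independently from $\pi$. Their union $A$ is clustered. Draw $Z$ from $\mathbb P_A$, and let $\hat A$ be robustly valid.

Fix $a\le J-q$ and $i\le L$. We may generate $f^a$ so that, with probability $1-\varepsilon$, an $i$-decoy $(\kappa,B)$ is chosen first and $f^a$ is then drawn from $\kappa$. Condition on this event, on $(\kappa,B)$, and on the other faces. Let $\mathbb P'$ denote the conditional probability, and put
$$A'=B\cup\bigcup_{a'\ne a}f^{a'} .$$
This set is now fixed. It is clustered, because the members of $B$ can be counted as singletons.

The random set $A\setminus A'=f^a\setminus A'$ satisfies the hypothesis of Lemma 3.1. So the $\mathbb P'$-law of $(Z_v)_{v\notin A'}$ is within $\delta(\theta)$ of the standard Gaussian law.

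Define $\mathbb Q$ in two steps. First draw $(Z_v)_{v\notin A'}$ exactly standard Gaussian. Then draw $(Z_v)_{v\in A'}$ from its $\mathbb P'$-conditional law given these values. All densities are positive, so this is well defined. Since the two laws share the same conditional distribution, $\mathbb Q$ is within $\delta(\theta)$ of the $\mathbb P'$-law of $Z$. Robust validity applies to $\mathbb Q$ with active set $A'$. Hence
$$\mathbb P'\big(f^a_i\in\hat A\setminus A'\big)\le\mathbb Q(\hat A\not\subset A')+\delta(\theta)\le\alpha+\delta(\theta).$$

Also $f_i^a\notin B$ almost surely, so $\mathbb P'(f_i^a\in A')\le|A'\setminus B|\,\theta\le LJ\theta$.

Removing the conditioning, with probability at least $1-\alpha-\varepsilon-\delta(\theta)-LJ\theta$ the index $f_i^a$ is undiscovered and belongs to no other drawn face. Different pairs $(a,i)$ with this property give different members of $A\setminus\hat A$. Summing over the $L(J-q)$ pairs proves the bound. ∎

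We apply this to *product families*. Let $\mathcal X=\prod_{\omega\in\Omega}\mathcal X_\omega$ be a finite product of finite sets. For $I\subset\Omega$, let $\mathcal X_I$ be the product over $I$, and let $x_I$ be the projection of $x$ onto it. Given $I_1,\dots,I_L\subset\Omega$ and an integer $b\ge1$, set
$$V_i=\{i\}\times\mathcal X_{I_i}\times\{1,\dots,b\},\qquad g_x=\{(i,x_{I_i},c):i\le L,\ c\le b\}.$$
The index set is $V=\bigcup_iV_i$, ordered so that $V_1<\dots<V_L$. The cells are the $g_x$, for $x\in\mathcal X$. There are at most $|\mathcal X|$ of them, each of size $Lb$.

**Corollary 4.1.** *Suppose that $|\mathcal X_{I_i}|=n$ for all $i$, and that $|\mathcal X_{I_i\cap I_l}|\le q_0$ for all $i\ne l$, where $q_0\ge1$ is an integer. If $L\le k$ and $Lq_0<J$, then with $\theta=1/(nb)$,*
$$R_{\rm rob}(G)\ge L\,(1-Lq_0/J)\,\big(1-\alpha-\delta(\theta)-LJ\theta\big).$$

*Proof.* Let $\pi$ be the law of the face with members $f_l=(l,x_{I_l},c_l)$, where $x,c_1,\dots,c_L$ are independent and uniform. Fix $i$, and condition on all coordinates except $(x_{I_i},c_i)$.

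Then $f_i$ is uniform on $V_i$, while each other $f_l$ has at most $q_0$ possible values. Let $B$ be the set of these values, so that $f\setminus B=\{f_i\}$. The conditional law is an $i$-decoy with $q=Lq_0$. Hence $\pi$ is $0$-deceptive. ∎

### 4.3. Optimal thresholds

**Theorem 4.2.** *Fix $\alpha$ and $L\le k$. Let $J\to\infty$, $m/J\to\infty$, $\nu\ge L$ and $m\ge J^{L(L-1)/2}$. Then*
$$N=\nu\,m^{1/L}J^{(L-1)/2}$$
*is critical for $\sup_GR_{\rm rob}(G)$.*

For $L\ge2$, the last condition on $m$ says exactly that this value of $N$ is no larger than the value for $L-1$.

*Proof.* The upper bound follows from Theorem 4.1 with $s=kJ$, Corollary 2.1 and (3).

For the lower bound, fix $\varepsilon\in(0,1)$. Let $\Omega$ consist of the vertices and edges of the complete graph on $\{1,\dots,L\}$. Let $I_i$ consist of vertex $i$ and the edges at $i$. Give each edge coordinate $q_0$ values and each vertex coordinate $p$ values, where
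$$q_0=\lfloor\varepsilon J/L\rfloor,\qquad p=\big\lfloor m^{1/L}q_0^{-(L-1)/2}\big\rfloor .$$
The condition on $m$ gives $p\ge1$. Take $b=\lfloor\nu/L\rfloor$.

Then $|\mathcal X|=p^Lq_0^{L(L-1)/2}\le m$. Two sets $I_i$ share exactly one edge. Moreover,
$$nb=p\,q_0^{L-1}\,b\ge cN$$
for large $J$, where $c>0$ depends only on $\varepsilon$ and $L$.

Since $N\ge J(m/J)^{1/L}$, we have $J\theta\to0$. If $\mu-\sqrt{2\log N}\to-\infty$, then $\delta(\theta)\to0$ as well. Corollary 4.1 gives $\liminf R_{\rm rob}\ge L(1-\varepsilon)(1-\alpha)$. Let $\varepsilon\to0$. ∎

We now let the clusters grow. The ratio $R/k$ is the number of misses divided by the largest possible number of active indices.

**Theorem 4.3.** *Fix $\alpha$. Let $J\to\infty$, $\log m/\log J\to\gamma\in(1,\infty)$, $k\to\infty$ and $k\le\nu=J^{o(1)}$. Let $\mu^2=2r\log J$ for a fixed $r>0$.*

*(a) If $r>1$, then $\sup_GR_{\rm ind}(G)/k\to0$. The same holds for $R_{\rm rob}$ if the supremum is restricted to partitions.*

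*(b) If $r>\sqrt{2\gamma}$, then $\sup_GR_{\rm rob}(G)/k\to0$.*

*(c) If $r<\sqrt\gamma$, then $\liminf\sup_GR_{\rm rob}(G)/k\ge1-\alpha$.*

*Proof.* (a) Fix $L$ with $1+(\gamma-1)/L<r$. Use the procedures from the proof of Theorem 3.2, with $\beta=1/k$ in the first one. Their thresholds satisfy
$$\log(1/\theta)\le\big(1+(\gamma-1)/L+o(1)\big)\log J .$$
Now divide (3) by $k$.

(b) Take $L=\lceil\sqrt{2\gamma}\rceil$, so that $\gamma/L+(L-1)/2\le\sqrt{2\gamma}$. Theorem 4.1 with $s=kJ$ allows $\log(1/\theta)\le(\sqrt{2\gamma}+o(1))\log J$. Again divide (3) by $k$.

(c) Choose $r'$ with $\max(1,r)<r'<\sqrt\gamma$, and $\eta>0$ with $r'^2/\gamma<1-2\eta$. Let $\Omega$ consist of $\lfloor\log_2m\rfloor$ binary coordinates. Draw $I_1,\dots,I_k$ independently and uniformly among the subsets of size $\rho=\lfloor r'\log_2J\rfloor$.

For $i\ne l$, the variable $|I_i\cap I_l|$ is hypergeometric. For large $J$ its mean is at most $(1-2\eta)\log_2J$. By Hoeffding's inequality for sampling without replacement [12], it exceeds its mean by $t$ with probability at most $e^{-2t^2/\rho}$. Thus
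$$\mathbb P\big(|I_i\cap I_l|>(1-\eta)\log_2J\big)\le J^{-2\eta^2/r'}.$$
Since $k=J^{o(1)}$, some choice of the sets avoids all these events.

Apply Corollary 4.1 with $L=k$, $b=1$, $q_0=\lfloor J^{1-\eta}\rfloor$ and $\theta=2^{-\rho}\le2J^{-r'}$. Each of $kq_0/J$, $kJ\theta$ and $\delta(\theta)$ is at most $J^{-c+o(1)}$ for some $c>0$. The claim follows. ∎

**Remark 4.1 (Cliques in a network).** The obstruction occurs in a familiar family. Let $V$ be the set of edges of a complete $t$-partite graph with $n$ vertices per part, where $t\ge6$ is fixed. Let the cells be the edge sets of its $n^t$ cliques on $t$ vertices. Take $k=\binom t2$ and $J=\lceil n\log n\rceil$.

This is a product family in which the $I_i$ are the pairs of parts. Corollary 4.1 applies with $L=k$, $q_0=n$ and $\theta=n^{-2}$. It gives $\liminf R_{\rm rob}/k\ge1-\alpha$ whenever $\mu-\sqrt{2\log|V|}\to-\infty$. So no robustly valid procedure improves on the Bonferroni threshold, which corresponds to about $n^2$ tests.

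Under independence, take $L=\lceil t^{3/2}\rceil$ in the upper bound of Theorem 3.2(a). Then $n^{1+1/\sqrt t}$ tests suffice to miss at most $t^{3/2}$ of the $\binom t2$ edges per clique. For large $t$, robustness nearly doubles the required value of $\mu^2$.

## 5. The effective number of tests of a given family

### 5.1. Covers and decoys

So far we have considered the least favorable cells. We now show that $N_L(G,s)$ gives the threshold of $G$ itself. The first step is that a family with no good choice of heads carries a deceptive probability.

**Lemma 5.1.** *Let $M\ge1$ and $\varepsilon\in(0,1)$, and let $1/\theta$ be an integer. If no $\varepsilon$-deceptive probability exists for $(\theta,q)$, then*
$$\Phi(\theta,q)\le2^L\big(1+\varepsilon^{-1}\log M\big).$$

*Proof.* We assign heads in rounds. Let $\mathcal F'$ be the set of faces still without a head, and let $\pi$ be uniform on $\mathcal F'$.

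For each $i$, let $\pi_i\le\pi$ be a nonnegative combination of $i$-decoys of largest mass. It exists because the $i$-decoys form a finite union of polytopes. Since $\pi$ is not $\varepsilon$-deceptive, some $\pi_i$ has mass less than $1-\varepsilon$.

For that $i$, let $U$ be the support of $\pi-\pi_i$. Then $|U|>\varepsilon|\mathcal F'|$. No $i$-decoy is supported in $U$, since a small multiple of it could be added to $\pi_i$. Set $h(f)=f_i$ for $f\in U$. All faces have a head after at most $1+\varepsilon^{-1}\log M$ rounds.

Now fix $B$ with $|B|\le q$, and fix one round. Form a list of faces $f\in U$ with $f_i\notin B$, adding one at a time and allowing repetitions. Impose that each nonempty $S\subset V\setminus B$ with $|S|\le L$ be contained in at most $\theta^{|S|-L}$ entries. These limits are positive integers.

If the list reached length $\theta^{-L}$, its empirical distribution would be an $i$-decoy supported in $U$. So at some shorter length no face can be added. Let $\mathcal C$ be the collection of sets $S$ that have reached their limit. Every $f\in U$ with $f_i\notin B$ contains a member of $\mathcal C$.

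Each entry has $2^L$ subsets, so
$$\sum_{S\in\mathcal C}\theta^{|S|-L}\le2^L\theta^{-L},\qquad\text{that is,}\qquad\sum_{S\in\mathcal C}\theta^{|S|}\le2^L .$$
The union of these collections over all rounds is a $B$-cover. ∎

The second step shows that the bound on $|A|$ matters only up to a constant factor.

**Lemma 5.2.** *If $q\ge L$, then $\Phi(\theta,s)\le n_1^L\,\Phi(\theta,q)$, where $n_1=\lceil s/\lfloor q/L\rfloor\rceil$.*

*Proof.* Use heads that attain $\Phi(\theta,q)$. Given $|B|\le s$, split $B$ into $n_1$ possibly empty parts of size at most $\lfloor q/L\rfloor$. There are at most $n_1^L$ unions $B'$ of $L$ parts, repetitions allowed. Each has size at most $q$. For each one, take an optimal $B'$-cover and keep its members that are disjoint from $B$.

Suppose that $h(f)\notin B$, and choose $B'\supset f\cap B$. The $B'$-cover has a member inside $f\setminus B'=f\setminus B$, and that member was kept. The kept sets therefore form a $B$-cover. ∎

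### 5.2. Application to the coarse-to-fine procedure

**Theorem 5.1.** *Fix $\alpha$ and $L\le k$, and let $J\to\infty$. Let $G$ run through any sequence of families with $\log(m\nu)=O(\log J)$. Put $N=N_L(G,kJ)$, and assume that $N/(J\log J)\to\infty$. Then $N$ is critical for $R_{\rm rob}(G)$, and the upper bound is attained by a procedure $\hat A_h$.*

*Proof.* The upper bound follows from Corollary 2.1 and (3).

For the lower bound, fix $\varepsilon\in(0,1)$, and put $q=\lfloor\varepsilon J\rfloor$ and $s=kJ$. The integer $n_1$ of Lemma 5.2 stays bounded. Also $M\ge1$ for large $J$, since otherwise $N=1$. Define
$$K=(2n_1)^L\big(1+\varepsilon^{-1}\log M\big)=O(\log J),\qquad 1/\theta=\lfloor N/(2K)\rfloor .$$

Suppose that there is no $\varepsilon$-deceptive probability. Lemmas 5.1 and 5.2 give $\Phi(\theta,s)\le K$. By (1), $\Phi(\theta/K,s)\le1$. Hence $N\le K/\theta\le N/2$, which is absurd. So Proposition 4.1 applies.

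We have $J\theta=O(J\log J/N)\to0$. Moreover,
$$0\le\sqrt{2\log N}-\sqrt{2\log(1/\theta)}\le\frac{2\log(N\theta)}{\sqrt{2\log N}}=O\Big(\frac{\log\log J}{\sqrt{\log J}}\Big).$$
Thus $\delta(\theta)\to0$ whenever $\mu-\sqrt{2\log N}\to-\infty$. We conclude that
$$\liminf R_{\rm rob}(G)\ge L(1-\varepsilon)(1-\alpha-\varepsilon),$$
and we let $\varepsilon\to0$. ∎

## 6. Discussion

The conservativeness anticipated in [15] has an avoidable part and an unavoidable part. One need not correct for every cell that meets the active set, since Theorem 4.1 holds however many cells share an index. But overlap raises the worst-case threshold even for independent scores, and raises it further when nothing is assumed about the active scores. In that second setting, under the conditions of Theorem 5.1, a union bound with well-chosen heads is optimal up to a bounded change in the effect size.

The robust lower bounds use laws under which the active scores react to the inactive ones, and these laws are not jointly Gaussian. They limit what can be deduced from the null distribution and a sparsity bound. They do not rule out gains from a model of the dependence, and Theorem 3.1 shows how large such gains can be.

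Our optimality statements are asymptotic and concern Gaussian scores. We report no simulations, and we do not claim that the constants are competitive at the size of current pathway databases. A Monte Carlo implementation of $\hat A_h$ needs about $\theta^{-L}$ permutations or more. We also give no efficient algorithm for the optimal heads of Theorem 5.1.

The main open problem is the worst-case robust threshold when $m<J^{L(L-1)/2}$, and with it the factor $\sqrt2$ in Theorem 4.3. For fixed $L$ and families of polynomial size, Theorem 5.1 turns this into a question about set systems: how large can $N_L(G,s)$ be?
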